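\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\Prune}{\mathrm{Prune}}
\newcommand{\Pick}{\mathrm{Pick}}
\newcommand{\HT}{\mathrm{H}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\argmin}{\mathop{\arg\min}}

\title{Replicable Sparse Regression with Optimal Sample Size\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
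\maketitle

\begin{abstract}
\noindent This paper determines how many samples sparse regression needs in order to be replicable, meaning that two runs on independent datasets with a common random seed return the same vector with probability $1-\rho$. Even for a dense mean, the known sample-optimal replicable estimators take exponential time, because they rely on a high-dimensional rounding scheme with no known efficient implementation. We prove that: 1) vectors in $\R^p$ can be rounded to neighboring integer points in time $p^{1+o(1)}$ so that $x$ and $y$ are separated with probability at most $4\|x-y\|_2$, up to any inverse-polynomial additive term; 2) a $k$-sparse linear model with well-conditioned sub-Gaussian design and noise level $\nu$ can be learned replicably to error $\eps\le\nu$, in polynomial time and with no minimum-signal condition, from $\cO\big(\nu^2\eps^{-2}(k\log(ep/k)+k^2/\rho^2)\big)$ samples; and 3) this sample size is optimal up to a constant among all algorithms. The price of replicability is therefore additive and independent of the ambient dimension. The upper bound extends to sparse logistic regression. For dense mean estimation, our results lower the polynomial-time sample size from cubic to quadratic in the dimension, which is optimal.
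\end{abstract}

\section{Introduction}

Consider the task of estimating the minimizer of a convex population risk when this minimizer is known to be sparse:
\[
\bar w=\argmin_{w\in\R^p}F(w),\qquad F(w):=\E_{\xi\sim D}[\ell(w;\xi)],\qquad \|\bar w\|_0\le k .
\]
The learner sees a sample $S=(\xi_1,\dots,\xi_n)$ of independent draws from $D$, and $p$ may be much larger than $n$. A standard estimator is the Lasso~\cite{tibshirani}, which solves
\begin{equation}\label{eq:lasso}
\min_{w\in\R^p}\ F_S(w)+\lambda\|w\|_1,\qquad F_S(w):=\frac1n\sum_{i=1}^n\ell(w;\xi_i).
\end{equation}
In linear regression with a well-conditioned design and noise level $\nu$, it reaches Euclidean error $\eps\le\nu$ from $\cO(\nu^2\eps^{-2}k\log p)$ samples~\cite{brt,negahban}.

A sparse estimate is often read as a list of relevant variables, and that list can change when the experiment is repeated. The classical remedy is to assume that every nonzero coefficient is large~\cite{wainwright}. \emph{Replicability}, introduced by Impagliazzo, Lei, Pitassi and Sorrell~\cite{ilps}, instead makes agreement a requirement on the algorithm. Two runs that use independent samples and the same random seed must return exactly the same output with probability at least $1-\rho$.

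\subsection{Problem and motivation}

We study the following question.

\begin{tcolorbox}[boxsep=0pt,left=4pt,right=4pt,top=4pt,bottom=4pt,boxrule=1pt]
\emph{How many samples are needed to estimate a $k$-sparse model $\rho$-replicably to error $\eps$, and can this number be attained in polynomial time?}
\end{tcolorbox}

The usual route to replicability is to compute an ordinary estimate and round it to a grid with shared randomness. This route meets two obstacles.

The first obstacle is computational, and it is already present when $k=p$. Rounding each coordinate at its own random threshold separates two inputs $x,y$ with probability of order $\|x-y\|_1$. Kindler, O'Donnell, Rao and Wigderson~\cite{korw} showed that $\cO(\|x-y\|_2)$ is possible, which can be smaller by a factor $\sqrt p$. Their procedure takes exponential time. Hopkins, Impagliazzo, Kane, Liu and Ye~\cite{hikly} proved that replicable mean estimation is equivalent, statistically and computationally, to tiling space by cells of small surface area. They found the optimal sample size to be $\tilde\Theta(p^2/(\rho\eps)^2)$. Polynomial-time algorithms need about $p^3/(\rho\eps)^2$ samples by the known constructions, and their work leaves this gap open.

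The second obstacle is statistical. If one bounds the distance between two independent estimates by their estimation errors, the factor $\log p$ in the error gets multiplied by the overhead of replicability. It is not evident whether this product is necessary, since without a minimum-signal condition the support of $\bar w$ cannot be identified.

\subsection{Overview of our work and main results}

Our first result removes the computational obstacle. Theorem~\ref{thm:round} gives a rounding procedure with Euclidean separation probability that runs in time $p^{1+o(1)}$. The procedure works up a binary tree over the coordinates. Each node holds a short weighted list of candidate roundings for its block. It combines the lists of its children and then shortens the result by a random, continuous thresholding rule. The main lemma shows that this rule increases the mean squared distance between the lists of two runs by a factor of only $1+\cO(1/\log^2M)$, where $M$ is the list length. Squared distances add over disjoint blocks, and each coordinate passes through only $\lceil\log_2p\rceil$ nodes. A single discrete choice is made at the root.

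Our second result removes the statistical obstacle. The Lasso has error of order $\sqrt{k\log(p)/n}$, but its fluctuation around the \emph{population} Lasso solution is only of order $\sqrt{k/n}$. The bias is common to both runs and does not harm replicability. Our rounding also leaves zero coordinates unchanged, so its error depends on $k$ and not on $p$. Theorem~\ref{thm:upper} combines these facts for general convex losses.

Our third result, Theorem~\ref{thm:lower}, is a matching lower bound with no logarithmic loss. For sparse linear regression with $\eps\le\nu$, $\rho\le1/20$ and constant confidence, the optimal sample size is thus
\begin{equation}\label{eq:main}
\Theta\left(\frac{\nu^2}{\eps^2}\left(k\log\frac{ep}{k}+\frac{k^2}{\rho^2}\right)\right),
\end{equation}
and it is attained in polynomial time. Table~\ref{tab:results} compares these results with earlier ones.

\begin{table}[t]
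\centering
\begin{tabular}{|l|l|c|c|}
\hline
Problem & Result & Samples $\times\ \eps^2/\nu^2$ & Time\\
\hline
Sparse regression & Lasso, coordinatewise rounding & $\cO(k^3\log(p)/\rho^2)$ & polynomial\\
 & Lasso, rounding as in~\cite{korw} & $\cO(k^2\log(p)/\rho^2)$ & exponential\\
 & Corollary~\ref{cor:linear}, Theorem~\ref{thm:lower} & $\Theta(k\log(ep/k)+k^2/\rho^2)$ & polynomial\\
\hline
Dense mean & \cite{hikly} & $\tilde\cO(p^3/\rho^2)$ & polynomial\\
 & \cite{bun,hikly} & $\tilde\Theta(p^2/\rho^2)$ & exponential\\
 & Corollary~\ref{cor:mean}, Theorem~\ref{thm:lower} & $\Theta(p^2/\rho^2)$ & polynomial\\
\hline
\end{tabular}
\caption{Sample sizes for $\rho$-replicable estimation to Euclidean error $\eps$ at noise level $\nu$. The first two rows are what existing tools give when composed (see Section~\ref{sec:discussion}), ignoring factors of $\log(1/\rho)$. A tilde hides logarithmic factors.}
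\label{tab:results}
\end{table}

\subsection{Paper organization}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:round} presents the rounding procedure, and Section~\ref{sec:regression} gives the upper and lower bounds for regression. Section~\ref{sec:discussion} compares them with existing bounds, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Replicable estimation.} Randomized rounding of statistical queries and amplification through heavy hitters appear in~\cite{ilps}. Bun et al.~\cite{bun} convert private algorithms into replicable ones by correlated sampling, which is inefficient in general. For $p$ simultaneous statistical queries, Karbasi et al.~\cite{karbasi} save a factor $p$ in samples at the cost of exponential time. The work closest to ours is~\cite{hikly}. Replicable least squares has been used in bandits~\cite{esfandiari} and reinforcement learning~\cite{eaton}, with sample sizes polynomial in the ambient dimension. Sparse regression has been studied extensively under differential privacy~\cite{cwz,gucai}. We know of no earlier characterization of its replicable sample size.

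\textbf{Rounding and correlated sampling.} Coupling two distributions with disagreement probability at most twice their total variation distance goes back to~\cite{kt,holenstein}. We use the version based on exponential clocks and Poisson processes~\cite{lielgamal,angel}. The observation that Hellinger distance yields a square-root gain for product distributions is due to Raz~\cite{raz} and was developed in~\cite{barak,korw}. We also take the squared-cosine weights from~\cite{korw}. Merging weighted particle lists along a tree is the scheme of divide-and-conquer sequential Monte Carlo~\cite{lindsten}. Resampling that varies continuously with a parameter is studied in~\cite{malik}, and a cutoff at the $(M+1)$-st random priority is used in priority sampling~\cite{duffield}. Our addition is a resampling rule that is almost nonexpansive in mean square, whatever the number of labels.

\textbf{Fluctuations of sparse estimators.} Error bounds for the Lasso under restricted curvature are given in~\cite{brt,negahban}, and minimax lower bounds in~\cite{rwy}. Van de Geer~\cite{vdg} compares the Lasso with its noiseless counterpart and shows that the bias can dominate. Yuan and Li~\cite{yuanli} compare iterative hard thresholding with its run on the population risk, and use an assumed margin in that run to confine the analysis to a fixed support. Lemma~\ref{lem:fluct} uses both techniques. It needs no margin assumption, because the coordinates that lack a margin are few enough to be added to the fixed set.

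\section{Noise-Stable Rounding in Almost Linear Time}\label{sec:round}

\subsection{Preliminaries}

Throughout, $p\ge2$, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants, universal unless stated otherwise. The operator $\HT_k$ keeps the $k$ entries of largest magnitude, breaking ties by index, and zeroes the others. Running times refer to inputs given as rational numbers.

\begin{definition}[Replicability and Accuracy]\label{def:rep}
Let $A(S;r)$ be an algorithm with sample $S$ of size $n$ and random seed $r$, and let $\mathcal D$ be a class of distributions. We call $A$ \emph{$\rho$-replicable on $\mathcal D$} if
\[
\Prob_{S,S'\sim D^n,\ r}\big(A(S;r)\ne A(S';r)\big)\le\rho\qquad\text{for all }D\in\mathcal D,
\]
where $S,S',r$ are independent. We call it \emph{$(\eps,\delta)$-accurate on $\mathcal D$} if $\Prob(\|A(S;r)-\bar w\|>\eps)\le\delta$ for all $D\in\mathcal D$, where $\bar w$ is the target parameter of $D$.
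\end{definition}

We will work with finitely supported distributions on a countable set, whose elements we call \emph{labels}.

\begin{definition}[Angle]
The angle between two such distributions is
\[
\angle(P,Q):=\arccos\sum_a\sqrt{P(a)Q(a)}\ \in[0,\pi/2].
\]
\end{definition}

This is the spherical distance between the unit vectors $\sqrt P$ and $\sqrt Q$, so it is a metric. Next, fix a parameter $b\ge2$ and put
\begin{equation}\label{eq:profile}
M:=1+\lceil23b^2e^{2b}\rceil,\qquad
g(t):=\begin{cases}0,&t\le0,\\ e^{t/2}\min\{t,\,2b-t\},&0\le t\le2b-1,\\ e^{b-1/2},&t\ge2b-1.\end{cases}
\end{equation}
The function $g$ is $2e^b$-Lipschitz and satisfies $\min\{t,1\}\le g(t)\le e^b$ for $t\ge0$.

\begin{definition}[Pruning and Picking]\label{def:prune}
A \emph{clock table} assigns to every label $a$, independently, the first $M+1$ points $\Gamma_{a,1}<\dots<\Gamma_{a,M+1}$ of a unit-rate Poisson process. Given a distribution $P$, define the arrival times $T_{a,j}:=\Gamma_{a,j}/P(a)$, which are infinite if $P(a)=0$. Let $T_*$ be the $(M+1)$-st smallest of them. Set
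\[
\alpha_{a,j}:=g\Big(\log\frac{T_*}{T_{a,j}}\Big),\qquad
\Prune(P)(a):=\frac{\sum_j\alpha_{a,j}^2}{\|\alpha\|^2},\qquad
\Pick(P):=\argmin_aT_{a,1}.
\]
\end{definition}

Both operations are well defined almost surely. The distribution $\Prune(P)$ has at most $M$ labels, all in the support of $P$. When $P$ changes and a label is about to leave the list, its weight tends to zero continuously.

\subsection{The rounding procedure and its guarantee}

Let $h=\lceil\log_2p\rceil$ and $b=8\lceil\sqrt h\,\rceil$, so that $M=e^{\cO(\sqrt{\log p})}$. Fix a binary tree of depth $h$ whose leaves are the $p$ coordinates, and identify each node with the set $I$ of leaves below it. The shared randomness consists of an independent clock table for each internal node and one more for the last step. On input $x\in\R^p$, node $I$ computes a distribution $P_I^x$ on $\Z^I$.
\begin{enumerate}
\item At leaf $i$, set $P^x_{\{i\}}(a)=\cos^2\big(\tfrac\pi2(x_i-a)\big)$ for the integers $a$ with $|x_i-a|<1$.
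\item At a node $I$ with children $I'$ and $I''$, set $P^x_I=\Prune(P^x_{I'}\otimes P^x_{I''})$.
\item Output $\Pick(P^x_{\mathrm{root}})$.
\end{enumerate}
No distribution in this computation has more than $M^2$ labels. We write $\Round$ for an implementation with finite precision and a short seed.

\begin{theorem}\label{thm:round}
For every $\tau\in(0,1/2]$ there is a randomized map $\Round:\R^p\to\Z^p$ with the following properties.
\begin{enumerate}
\item[(i)] For every seed, input $x$ and coordinate $i$, we have $\Round(x)_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$.
\item[(ii)] For all $x,y\in\R^p$, with the same seed used for both,
\[
\Prob\big(\Round(x)\ne\Round(y)\big)\le4\|x-y\|+\tau .
\]
\item[(iii)] The seed length, and the running time given the binary expansions of the $x_i$, are at most $p\,e^{\cO(\sqrt{\log p})}\,\poly(\log(1/\tau))$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof in sketch]
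At leaf $i$ the angle between the two runs is at most $\frac\pi2|x_i-y_i|$, and squared angles are subadditive under products. The main step is Lemma~\ref{lem:prune}, which states that
\[
\E\,\angle\big(\Prune(P),\Prune(Q)\big)^2\le e^{26/b^2}\angle(P,Q)^2 .
\]
To see why, suppose first that $g(t)=e^{t/2}$ and that nothing is discarded. Then $\alpha_{a,j}^2$ is proportional to $P(a)/\Gamma_{a,j}$, so relative changes in $P$ pass to the new weights without amplification. Our $g$ multiplies $e^{t/2}$ by a cutoff that varies slowly over a range of length $2b$. The first-order effect of the cutoff integrates to zero, which leaves a loss of order $1/b^2$. Over $h$ levels the total loss is a constant. Finally, $\Pick$ separates two distributions with probability at most twice their angle. Appendix~\ref{app:round} gives the full proof, including the implementation.
\end{proof}

\begin{remark}
By (i), zero coordinates stay zero, so $\|\Round(x)-x\|\le\sqrt{\|x\|_0}$. Neither this bound nor (ii) involves $p$, and the two runs need not agree on a support beforehand.
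\end{remark}

\begin{remark}
The labels of the arrivals are independent of their times (Lemma~\ref{lem:poisson}), so $\E\,\Prune(P)=P$. If arbitrary distributions $P_1,\dots,P_p$ are placed at the leaves, the ideal procedure therefore returns an exact sample from their product. The same proof shows that it disagrees with the run on $Q_1,\dots,Q_p$ with probability at most $2.5\,(\sum_i\angle(P_i,Q_i)^2)^{1/2}$.
\end{remark}

\textbf{Implication for mean estimation.} Rounding the sample mean closes the gap between polynomial and exponential time left in~\cite{hikly}.

\begin{corollary}\label{cor:mean}
Consider the distributions on $\R^p$ whose coordinates have variance at most one. On this class there are $\rho$-replicable polynomial-time estimators of the mean that, with probability at least $9/10$, achieve
\[
\text{Euclidean error }\eps\text{ with }n=\cO\Big(\frac{p^2}{\rho^2\eps^2}\Big),\qquad
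\ell_\infty\text{ error }\eps\text{ with }n=\cO\Big(\frac{p}{\rho^2\eps^2}\Big),
\]
for all $\eps,\rho\in(0,1)$. For $\rho\le1/20$, both bounds are optimal up to a constant among all algorithms.
\end{corollary}

\section{Sample Size Bounds for Replicable Sparse Regression}\label{sec:regression}

\subsection{An upper bound with a dimension-free price of replicability}

Fix the target error $\eps$ and let $\mathcal B=\{w:\|w-\bar w\|\le\eps\}$. The algorithm is given $k$ and two numbers $0<\mu\le L$. Let $K$ be the smallest perfect square that is at least $4Lk/\mu$, so that $K=\Theta(Lk/\mu)$.

\begin{assumption}\label{as:pop}
The loss is convex and differentiable in $w$, and $\nabla F=\E\nabla\ell$. The risk $F$ has a $k$-sparse minimizer $\bar w$ over $\R^p$. It is $L$-smooth on $\R^p$ and $\mu$-strongly convex on $\mathcal B$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $w\in\mathcal B$ and all coordinates $j$, $\E\exp\big(|\nabla_j\ell(w;\xi)-\nabla_jF(w)|/\sigma\big)\le2$.
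\end{assumption}

\begin{assumption}\label{as:rsc}
There is a function $n_0$ such that, for each fixed $w\in\mathcal B$, each $\delta\in(0,1)$ and each $n\ge n_0(\delta)$, with probability at least $1-\delta$,
\[
F_S(w+\Delta)-F_S(w)-\langle\nabla F_S(w),\Delta\rangle\ge\frac\mu2\|\Delta\|^2
\]
for all $\Delta$ with $\|\Delta\|\le\eps$ and $\|\Delta\|_1\le3\sqrt K\|\Delta\|$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:rsc} is the usual restricted strong convexity condition~\cite{negahban}. We assume neither a lower bound on the nonzero entries of $\bar w$ nor incoherence of the design.
\end{remark}

Set $\gamma=\eps/(8\sqrt K)$, $\lambda=\mu\gamma$ and $\eta=\frac\mu2(\rho\gamma/64)^2$. Let $\hat w_S$ be a solution of~\eqref{eq:lasso} up to additive error $\eta$ in the objective, computed deterministically. With $\tau=\rho/4$ in Theorem~\ref{thm:round}, our estimator is
\begin{equation}\label{eq:estimator}
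A(S):=\HT_k\Big(\gamma\,\Round\big(\HT_K(\hat w_S)/\gamma\big)\Big).
\end{equation}
Its cost is that of one convex program, two sorts and one call to $\Round$.

\begin{theorem}\label{thm:upper}
Let $\rho,\delta\in(0,1)$ and $\delta_0=\min\{\rho,\delta\}/16$. If
\[
n\ \ge\ n_0(\delta_0)+C\Big(1+\frac{\sigma^2}{\mu^2\eps^2}\Big)\Big(K\log\frac p{\delta_0}+\frac{K^2}{\rho^2}\Big),
\]
then the $k$-sparse estimator~\eqref{eq:estimator} is $\rho$-replicable and $(\eps,\delta)$-accurate on the class of distributions satisfying Assumptions~\ref{as:pop}--\ref{as:rsc}.
\end{theorem}

\begin{proof}[Proof in sketch]
Let $u$ minimize $F+\lambda\|\cdot\|_1$. Smoothness implies that the deterministic set $J=\{j:|\nabla_jF(u)|>\lambda/2\}$ has at most $K$ elements. Outside $J$ the optimality condition has slack $\lambda/2$, which absorbs the gradient noise once $n$ exceeds the term containing $\log p$. The distance from $\hat w_S$ to $u$ is then controlled by the noise on $J$ alone, whose mean size is $\cO(\sigma\sqrt{K/n})$. By Theorem~\ref{thm:round}, the two runs disagree with probability of order $\sigma\sqrt{K/n}/(\mu\gamma)$. The details are in Appendix~\ref{app:upper}.
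\end{proof}

For the two applications, we call a random vector $x\in\R^p$ a \emph{well-conditioned design} if, for known constants $c_0,C_0>0$ and every unit vector $v$,
\begin{equation}\label{eq:design}
\E\langle v,x\rangle^2\ge c_0,\qquad \E\exp\big(\langle v,x\rangle^2/C_0^2\big)\le2 .
\end{equation}
The covariance matrix itself is unknown.

\textbf{Implication for sparse linear regression.} Let $\ell(w;x,y)=\frac12(y-\langle w,x\rangle)^2$ and $y=\langle\bar w,x\rangle+\zeta$, where $\bar w$ is $k$-sparse, $\E[\zeta x]=0$ and $\E\exp(\zeta^2/(4\nu^2))\le2$. Independent $\mathcal N(0,\nu^2)$ noise is a special case.

\begin{corollary}\label{cor:linear}
On linear models with a well-conditioned design, the estimator~\eqref{eq:estimator} runs in polynomial time and is $\rho$-replicable and $(\eps,\delta)$-accurate with
\[
n=\cO\left(\Big(1+\frac{\nu^2}{\eps^2}\Big)\Big(k\log\frac{ep}{k\delta}+\frac{k^2}{\rho^2}\Big)\right).
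\]
The hidden constant depends only on $c_0$ and $C_0$.
\end{corollary}

\textbf{Implication for sparse logistic regression.} Let $\ell(w;x,y)=\log(1+e^{-y\langle w,x\rangle})$ with $y\in\{-1,1\}$. Suppose that the population risk has a $k$-sparse minimizer with $\|\bar w\|\le W$, where $W$ is known. The labels need not follow the logistic model.

\begin{corollary}\label{cor:logistic}
For a well-conditioned design and $\eps\le1$, the estimator~\eqref{eq:estimator} runs in polynomial time and is $\rho$-replicable and $(\eps,\delta)$-accurate with
\[
n=\cO\left(\frac1{\eps^2}\Big(k\log\frac{ep}{k\delta}+\frac{k^2}{\rho^2}\Big)\right).
\]
The hidden constant depends only on $c_0$, $C_0$ and $W$.
\end{corollary}

\subsection{A matching lower bound}

The following bound places no restriction on running time or on the sparsity of the output.

\begin{theorem}\label{thm:lower}
Let $\rho\le1/20$, and let $A$ be $\rho$-replicable and $(\eps,1/10)$-accurate on a class $\mathcal D$.
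\begin{enumerate}
\item[(i)] Suppose that $\mathcal D$ contains the linear models with design $\mathcal N(0,I_p)$, independent noise $\mathcal N(0,\nu^2)$ and any $k$-sparse $\bar w$ with $\|\bar w\|\le5\eps$. Then
\[
n\ge c\,\frac{\nu^2}{\eps^2}\Big(k\log\frac{ep}k+\frac{k^2}{\rho^2}\Big).
\]
\item[(ii)] Suppose that $\mathcal D$ contains $\mathcal N(\bar w,\nu^2I_p)$ for all $\|\bar w\|\le5\eps$. Then $n\ge\nu^2p^2/(55\rho\eps)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof in sketch]
For a fixed seed, most parameters $\theta\in\R^k$ have a dominant output $z(\theta)$ within distance $\eps$. The vector field $\theta-z(\theta)$ has divergence $k$ wherever $z$ is locally constant. Since the field is bounded, this divergence must be cancelled in the regions where the dominant output changes. Those regions have relative volume $\cO(\rho)$, and output probabilities change at rate at most $\sqrt n/(2\nu)$. Hence $k=\cO(\rho\eps\sqrt n/\nu)$. The other term in (i) is the classical minimax bound. See Appendix~\ref{app:lower}.
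\end{proof}

\begin{remark}
The view of a replicable estimator as an approximate tiling, constrained by isoperimetry, is due to~\cite{hikly}. Our proof applies the divergence theorem directly to the output probabilities. It thereby covers regression and loses no logarithmic factor.
\end{remark}

\section{Discussions}\label{sec:discussion}

\subsection{Comparison with the bounds for dense estimation}

\textbf{Polynomial time.} The polynomial-time mean estimators in~\cite{hikly} use $p^3/(\rho\eps)^2$ samples, up to logarithmic factors. That paper obtains further savings by allowing preprocessing, adaptive sample sizes or approximate replicability. Corollary~\ref{cor:mean} saves a factor $p$ with none of these relaxations. Its $\ell_\infty$ version answers $p$ nonadaptive $[0,1]$-valued statistical queries from $\cO(p/(\rho\eps)^2)$ samples, for every data distribution. Rounding the answers one at a time requires a number of samples quadratic in $p$~\cite{ilps,karbasi}.

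\textbf{Unrestricted time.} The exponents of $p$ in Corollary~\ref{cor:mean} were already attainable in exponential time~\cite{bun,karbasi,hikly}, as was a separation probability $\cO(\|x-y\|)$~\cite{korw}. In the dense case our main contribution is the running time.

\subsection{Comparison with rounding the Lasso by existing tools}

\textbf{Polynomial time.} Coordinatewise rounding at shared thresholds, as used in~\cite{kalavasis}, also preserves zeros. The grid width must be of order $\eps/\sqrt k$, and the standard $\ell_1$ error bound for the Lasso is of order $\nu k\sqrt{\log(p)/n}$. Requiring the ratio to be at most $\rho$ gives $n=\cO(\nu^2k^3\log(p)/(\rho\eps)^2)$. When $k\ge\rho^2\log p$, the rate~\eqref{eq:main} is smaller by a factor of order $k\log p$.

\textbf{Unrestricted time.} One can apply $\Pick$ to the full product of the leaf distributions, in the manner of~\cite{korw}. With the standard Euclidean error bound this gives $n=\cO(\nu^2k^2\log(p)/(\rho\eps)^2)$. Our bound improves on this too. In particular, when $k\le\rho^2\log(ep/k)$, replicability costs only a constant factor over ordinary sparse estimation.

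\subsection{Replicability outside the model}

Definition~\ref{def:rep} asks for replicability on the class where accuracy is promised. The definition in~\cite{ilps} asks for it under every distribution. Theorem~\ref{thm:lower} applies to both. The heavy-hitter amplification of~\cite{ilps} turns our estimator into one that meets the stronger requirement.

\begin{corollary}\label{cor:all}
There is a polynomial-time algorithm that is $\rho$-replicable under every distribution, is $(\eps,1/10)$-accurate on the models of Corollary~\ref{cor:linear}, and uses $\cO\big((1+\nu^2/\eps^2)(k\log p+k^2)/\rho^2\big)$ samples.
\end{corollary}

For $k\ge\log p$ and $\eps\le\nu$, this again matches Theorem~\ref{thm:lower}. For smaller $k$ we do not know the optimal rate under the stronger requirement.

\section{Conclusions}\label{sec:conclusion}

We have determined the sample size of replicable sparse linear regression up to a constant and attained it in polynomial time. Replicability adds a term of order $\nu^2k^2/(\rho\eps)^2$ to the usual cost of estimation. The rounding procedure behind this result also makes sample-optimal replicable mean estimation efficient.

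Several questions remain. The list length $M$ is $p^{o(1)}$, but our constants are far too large for practical use, and it would be useful to know whether polylogarithmic lists suffice. We have not optimized the dependence on the condition number $L/\mu$. Finally, our regression bounds assume a sparse population minimizer. They do not cover the problem of competing with the best sparse model when the minimizer is dense.

\begin{thebibliography}{99}\small
\bibitem{angel} O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv preprint, 2019.
\bibitem{barak} B.~Barak, M.~Hardt, I.~Haviv, A.~Rao, O.~Regev, and D.~Steurer. Rounding parallel repetitions of unique games. In \emph{FOCS}, 2008.
\bibitem{brt} P.~Bickel, Y.~Ritov, and A.~Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 2009.
\bibitem{bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.
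\bibitem{cwz} T.~T. Cai, Y.~Wang, and L.~Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. \emph{Annals of Statistics}, 2021.
\bibitem{duffield} N.~Duffield, C.~Lund, and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM}, 2007.
\bibitem{eaton} E.~Eaton, M.~Hussing, M.~Kearns, A.~Roth, S.~B. Sengupta, and J.~Sorrell. Replicable reinforcement learning with linear function approximation. arXiv preprint, 2025.
\bibitem{esfandiari} H.~Esfandiari, A.~Kalavasis, A.~Karbasi, A.~Krause, V.~Mirrokni, and G.~Velegkas. Replicable bandits. In \emph{ICLR}, 2023.
\bibitem{gucai} J.~Gu and T.~T. Cai. Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.
\bibitem{holenstein} T.~Holenstein. Parallel repetition: Simplifications and the no-signaling case. In \emph{STOC}, 2007.
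\bibitem{hikly} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, and C.~Ye. Replicability in high dimensional statistics. In \emph{FOCS}, 2024.
\bibitem{ilps} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.
\bibitem{kalavasis} A.~Kalavasis, A.~Karbasi, K.~G. Larsen, G.~Velegkas, and F.~Zhou. Replicable learning of large-margin halfspaces. In \emph{ICML}, 2024.
\bibitem{karbasi} A.~Karbasi, G.~Velegkas, L.~F. Yang, and F.~Zhou. Replicability in reinforcement learning. In \emph{NeurIPS}, 2023.
\bibitem{korw} G.~Kindler, R.~O'Donnell, A.~Rao, and A.~Wigderson. Spherical cubes and rounding in high dimensions. In \emph{FOCS}, 2008.
\bibitem{kingman} J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.
\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{Journal of the ACM}, 2002.
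\bibitem{lielgamal} C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 2018.
\bibitem{lindsten} F.~Lindsten, A.~Johansen, C.~Naesseth, B.~Kirkpatrick, T.~Sch\"on, J.~Aston, and A.~Bouchard-C\^ot\'e. Divide-and-conquer with sequential Monte Carlo. \emph{Journal of Computational and Graphical Statistics}, 2017.
\bibitem{malik} S.~Malik and M.~Pitt. Particle filters for continuous likelihood evaluation and maximisation. \emph{Journal of Econometrics}, 2011.
\bibitem{negahban} S.~Negahban, P.~Ravikumar, M.~Wainwright, and B.~Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statistical Science}, 2012.
\bibitem{rwy} G.~Raskutti, M.~Wainwright, and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory}, 2011.
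\bibitem{raz} R.~Raz. A counterexample to strong parallel repetition. In \emph{FOCS}, 2008.
\bibitem{tibshirani} R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B}, 1996.
\bibitem{vdg} S.~van de Geer. On tight bounds for the Lasso. \emph{Journal of Machine Learning Research}, 2018.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wainwright} M.~Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 2009.
\bibitem{yuanli} X.-T. Yuan and P.~Li. Stability and risk bounds of iterative hard thresholding. arXiv:2203.09413, 2022.
\end{thebibliography}

\appendix

\section{Some auxiliary lemmas}

\emph{Poisson arrivals.} The next lemma restates the superposition and conditional uniformity properties of Poisson processes~\cite{kingman}. Truncating each process after $M+1$ points does not affect the first $M+1$ arrivals of the superposition.

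\begin{lemma}\label{lem:poisson}
In Definition~\ref{def:prune}, let $T_1<\dots<T_{M+1}=T_*$ be the earliest arrival times and $a_1,\dots,a_{M+1}$ their labels. The labels are independent draws from $P$ and are independent of the times. For each $1\le m\le M$, the gaps $\log(T_{m+1}/T_i)$, $i\le m$, are distributed, up to order, as $m$ independent standard exponential variables.
\end{lemma}

\emph{Properties of the angle.} Both parts of the following lemma are standard.

\begin{lemma}\label{lem:angle}
(i) $\angle(P\otimes P',Q\otimes Q')^2\le\angle(P,Q)^2+\angle(P',Q')^2$.

(ii) With a common clock table, $\Prob(\Pick(P)\ne\Pick(Q))\le2\angle(P,Q)$.
\end{lemma}

\begin{proof}
(i) Let $u_s$ and $u'_s$, $s\in[0,1]$, be the constant-speed arcs from $\sqrt P$ to $\sqrt Q$ and from $\sqrt{P'}$ to $\sqrt{Q'}$. The curve $u_s\otimes u'_s$ lies on the unit sphere and has velocity $\dot u_s\otimes u'_s+u_s\otimes\dot u'_s$. The two terms are orthogonal because $\langle\dot u_s,u_s\rangle=0$. So the squared length of the curve is $\angle(P,Q)^2+\angle(P',Q')^2$.

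(ii) Let $t$ be the total variation distance. If $P(a)Q(a)>0$, both calls return $a$ exactly when $\Gamma_{a',1}>\Gamma_{a,1}\max\{P(a')/P(a),Q(a')/Q(a)\}$ for all $a'\ne a$. This has probability
\[
\Big(\sum_{a'}\max\Big\{\frac{P(a')}{P(a)},\frac{Q(a')}{Q(a)}\Big\}\Big)^{-1}\ge\frac{\min\{P(a),Q(a)\}}{1+t}.
\]
Summing over $a$, the calls agree with probability at least $(1-t)/(1+t)\ge1-2t$. By Cauchy--Schwarz, $2t\le\|\sqrt P-\sqrt Q\|\,\|\sqrt P+\sqrt Q\|=2\sin\angle(P,Q)$.
\end{proof}

\emph{Concentration.} We use Bernstein's inequality in the form given in~\cite[Section 2.8]{vershynin}.

\begin{lemma}\label{lem:bernstein}
If $X_1,\dots,X_n$ are independent and centered with $\E e^{|X_i|/\sigma}\le2$, then for all $t>0$,
\[
\Prob\Big(\Big|\frac1n\sum_iX_i\Big|>t\Big)\le2\exp\big(-cn\min\{t^2/\sigma^2,\,t/\sigma\}\big).
\]
\end{lemma}

\emph{Restricted curvature.} The next lemma is the usual truncation argument for generalized linear models~\cite{negahban}.

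\begin{lemma}\label{lem:curvature}
Assume~\eqref{eq:design} and let $W\ge0$. There are $t_0,C_1>0$, depending only on $c_0,C_0,W$, with the following property. Fix $w$ with $\|w\|\le W+1$, and for unit vectors $v$ put
\[
Y_v(x):=\min\big\{|\langle v,x\rangle|,\ (2t_0-|\langle v,x\rangle|)_+\big\}^2\,\mathbf 1\{|\langle w,x\rangle|\le t_0\}.
\]
Then $\E Y_v\ge c_0/2$. If $n\ge C_1(K\log p+\log(1/\delta))$, then with probability at least $1-\delta$ we have $\frac1n\sum_iY_v(x_i)\ge c_0/4$ for all unit $v$ with $\|v\|_1\le3\sqrt K$.
\end{lemma}

\begin{proof}
We have $Y_v=\langle v,x\rangle^2$ unless $|\langle v,x\rangle|>t_0$ or $|\langle w,x\rangle|>t_0$. By Cauchy--Schwarz and the sub-Gaussian tails, this event contributes at most $c_0/2$ to $\E\langle v,x\rangle^2$ once $t_0$ is large. This proves the first claim.

As a function of $\langle v,x\rangle$, the variable $Y_v$ is $2t_0$-Lipschitz, vanishes at zero and lies in $[0,t_0^2]$. Let $s_i$ be independent random signs. Symmetrization and contraction give
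\[
\E\sup_v\Big(\E Y_v-\frac1n\sum_iY_v(x_i)\Big)\le12t_0\sqrt K\ \E\Big\|\frac1n\sum_is_ix_i\Big\|_\infty\le Ct_0C_0\sqrt{\frac{K\log p}n}.
\]
By the bounded differences inequality, the supremum exceeds its mean by more than $t_0^2\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$. For large $C_1$, the two terms sum to at most $c_0/4$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:round}}\label{app:round}

We begin with the property of $g$ for which it was chosen. Put $N(t):=4g'(t)^2+(2g'(t)-g(t))^2$, which is defined except at three points.

\begin{lemma}\label{lem:ratio}
If $t_1,\dots,t_M$ are independent standard exponential variables, then
\[
\E\,\frac{\sum_iN(t_i)}{\sum_ig(t_i)^2}\le e^{26/b^2}.
\]
\end{lemma}

\begin{proof}
Write $g(t)=e^{t/2}\chi(t)$ for $t\ge0$. Then $\chi(t)=\min\{t,2b-t\}$ up to $t=2b-1$, and $\chi(t)=e^{-(t-2b+1)/2}$ afterwards. Hence
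\[
m:=\E g(t_1)^2=\int_0^\infty\chi^2=\frac{2b^3+2}3,\qquad \int_0^\infty\chi'^2=2b-\frac34,\qquad \int_0^\infty\chi\chi'=0 .
\]
Since $N=e^t\big((\chi+2\chi')^2+4\chi'^2\big)$, we obtain
\[
\E N(t_1)=m+8\int_0^\infty\chi'^2\le m\Big(1+\frac{24}{b^2}\Big).
\]
Let $q=M-1$, and let $\bar X$ be the average of $q$ independent copies of $X=g(t_1)^2/m$. In the $i$-th term of the ratio, drop $g(t_i)^2$ from the denominator. Independence then gives
\begin{equation}\label{eq:ratio}
\E\,\frac{\sum_iN(t_i)}{\sum_ig(t_i)^2}\le\Big(1+\frac1q\Big)\Big(1+\frac{24}{b^2}\Big)\,\E\frac1{\bar X}.
\end{equation}
We have $\E\bar X=1$. The identity $1/x=2-x+(1-x)^2/x$ and Cauchy--Schwarz therefore yield
\[
\E\frac1{\bar X}\le1+\sqrt{\E(\bar X-1)^4\cdot\E\bar X^{-2}} .
\]
Put $\kappa=e^{2b}/m$. Then $0\le X\le\kappa$ and $1\le\kappa\le q$. Thus $\E(X-1)^2\le\kappa$ and $\E(X-1)^4\le\kappa^3$, so
\[
\E(\bar X-1)^4\le\frac{\kappa^3}{q^3}+\frac{3\kappa^2}{q^2}\le\frac{4\kappa^2}{q^2}.
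\]
Next, $\bar X$ is the mean of the averages over all five-element subsets. By convexity, $\E\bar X^{-2}$ is at most the same moment for an average of five copies. That average is at least $Z^2/(5m)$, where $Z=\min\{1,\max_{i\le5}t_i\}$. Since $\Prob(Z\le z)\le z^5$ on $[0,1]$, we have $\E Z^{-4}\le5$. Hence $\E\bar X^{-2}\le125m^2$.

Together these bounds give $\E[1/\bar X]\le1+\sqrt{500}\,e^{2b}/q\le1+1/b^2$. Also $1/q\le1/b^2$. Substituting in~\eqref{eq:ratio} proves the lemma.
\end{proof}

\textbf{A key lemma.} Pruning is almost nonexpansive in mean square.

\begin{lemma}\label{lem:prune}
For all finitely supported $P$ and $Q$, with a common clock table,
\[
\E\,\angle\big(\Prune(P),\Prune(Q)\big)^2\le e^{26/b^2}\angle(P,Q)^2 .
\]
\end{lemma}

\begin{proof}
Let $\vartheta=\angle(P,Q)$, which we may assume to be positive. Keep only the labels in the union of the two supports. Define distributions $P_s$, $s\in[0,1]$, by
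\[
\sqrt{P_s}=\frac{\sin((1-s)\vartheta)\sqrt P+\sin(s\vartheta)\sqrt Q}{\sin\vartheta}.
\]
The curve $\sqrt{P_s}$ has speed $\vartheta$, and all its entries are positive for $0<s<1$. For such $s$, put $\phi_s(a)=\frac d{ds}\log P_s(a)$. Then
\begin{equation}\label{eq:score}
\sum_aP_s(a)\phi_s(a)=0,\qquad \sum_aP_s(a)\phi_s(a)^2=4\Big\|\frac d{ds}\sqrt{P_s}\Big\|^2=4\vartheta^2 .
\end{equation}

\emph{Step 1: the pruned lists form a continuous path.} Let $\alpha(s)$ be the vector of Definition~\ref{def:prune} for $P_s$. Order statistics and $g$ are Lipschitz, so $\alpha(s)$ is locally Lipschitz on $(0,1)$. It is also continuous at the endpoints. Indeed, $T_*$ stays bounded there, so a label whose probability tends to zero has zero entries near that endpoint.

If $\alpha(s)=0$, then the $M+1\ge3$ earliest times coincide. This requires three distinct labels $a,a',a''$ with
\[
\Big(\frac{\Gamma_{a,1}}{\Gamma_{a',1}},\frac{\Gamma_{a,1}}{\Gamma_{a'',1}}\Big)=\Big(\frac{P_s(a)}{P_s(a')},\frac{P_s(a)}{P_s(a'')}\Big).
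\]
The left side has a density in $\R^2$. As $s$ varies, the right side traces a smooth curve, which is a null set. Hence, almost surely, $\alpha(s)\ne0$ for all $s\in[0,1]$.

So $u(s)=\alpha(s)/\|\alpha(s)\|$ is a continuous curve on the unit sphere, locally Lipschitz on $(0,1)$. By Cauchy--Schwarz over the index $j$,
\[
\sum_a\sqrt{\Prune(P)(a)\,\Prune(Q)(a)}\ge\langle u(0),u(1)\rangle .
\]
The angle between the pruned distributions is therefore at most the length of $u$. By Cauchy--Schwarz and Tonelli's theorem,
\begin{equation}\label{eq:energy}
\E\,\angle\big(\Prune(P),\Prune(Q)\big)^2\le\int_0^1\E\|\dot u(s)\|^2\,ds .
\end{equation}

\emph{Step 2: the mean squared speed.} Fix $s\in(0,1)$, and use the notation of Lemma~\ref{lem:poisson} for $P_s$. Write $t_i=\log(T_*/T_i)$, $\phi_i=\phi_s(a_i)$ and $\phi_*=\phi_s(a_{M+1})$. Almost surely all times are distinct and $g$ is differentiable at $t_1,\dots,t_M$. The order of the arrivals is then constant near $s$. The only nonzero entries of $\alpha$ are $\alpha_i=g(t_i)$ for $i\le M$, and they satisfy $\dot\alpha_i=g'(t_i)(\phi_i-\phi_*)$.

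The vector $\|\alpha\|\dot u$ is the component of $\dot\alpha$ orthogonal to $\alpha$. Its norm is thus at most $\|\dot\alpha+\frac12\phi_*\alpha\|$, which gives
\[
\|\dot u\|^2\le\frac{\sum_{i\le M}\big(g'(t_i)\phi_i-(g'(t_i)-\tfrac12g(t_i))\phi_*\big)^2}{\sum_{i\le M}g(t_i)^2}.
\]
Condition on the times $T_1,\dots,T_{M+1}$. By Lemma~\ref{lem:poisson} and~\eqref{eq:score}, $\phi_i$ and $\phi_*$ are independent and centered, with variance $4\vartheta^2$. The $i$-th term of the numerator therefore has conditional mean $\vartheta^2N(t_i)$. Lemmas~\ref{lem:poisson} and~\ref{lem:ratio} now give $\E\|\dot u(s)\|^2\le e^{26/b^2}\vartheta^2$. Substituting this in~\eqref{eq:energy} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
\emph{Step 1: the ideal procedure.} Products, pruning and picking use only coordinate values that occur at the leaves, so (i) holds. Let $D_I=\E\,\angle(P_I^x,P_I^y)^2$. As $x_i$ varies, $\sqrt{P^x_{\{i\}}}$ moves continuously on the unit sphere at speed $\pi/2$. Hence $D_{\{i\}}\le\frac{\pi^2}4(x_i-y_i)^2$.

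The table of a node is independent of the tables of its descendants. So Lemmas~\ref{lem:angle}(i) and~\ref{lem:prune} give $D_I\le e^{26/b^2}(D_{I'}+D_{I''})$. Every leaf has at most $h$ ancestors, and $b^2\ge64h$. By Lemma~\ref{lem:angle}(ii), the outputs differ with probability at most
\[
2\sqrt{D_{\mathrm{root}}}\le\pi e^{13h/b^2}\|x-y\|\le\pi e^{13/64}\|x-y\|\le4\|x-y\| .
\]

\emph{Step 2: finite precision.} Let $\tau_0=c\tau/p$ for a small constant $c$. Store each distribution as a list of labels with positive integer weights. Generate the clocks as $\Gamma_{a,j}=\sum_{i\le j}\log(1/U_{a,i})$ from independent uniform variables.

Consider a call to $\Prune$ on a given list of at most $M^2$ labels, and let $\varsigma\in(0,1/2)$. Outside an event of probability $\cO(M^3\varsigma)$, all the uniform variables used lie in $[\varsigma,1-\varsigma]$ and $\|\alpha\|\ge\varsigma$. The second claim follows from $g(t)\ge\min\{t,1\}$ and Lemma~\ref{lem:poisson}. On $[\varsigma,1-\varsigma]$ the function $\log\log(1/U)$ is $\varsigma^{-2}$-Lipschitz. So the first $B$ bits of the uniform variables allow us to compute every $\log T_{a,j}$ to within $\cO(2^{-B}\varsigma^{-2})$.

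Apply Definition~\ref{def:prune} to these approximate logarithms, and compute the at most $M$ nonzero entries of $\alpha$ to $B$ binary places. Order statistics are $1$-Lipschitz and $g$ is $2e^b$-Lipschitz. We thus obtain $\alpha/\|\alpha\|$ up to error $2^{-B}\poly(M/\varsigma)$. If the computation is undefined or gives the zero vector, we return the first label of the list. Take $\varsigma=c\tau_0^2/M^3$ and $B=\lceil C\log(M/\tau_0)\rceil$. The resulting routine $\Prune'$ returns at most $M$ of its input labels, with $\cO(B)$-bit weights, and
\[
\E\,\angle\big(\Prune'(P),\Prune(P)\big)^2\le\tau_0^2 .
\]
We compute the leaves to angle $\tau_0$ without enlarging their supports. Property (i) is therefore preserved.

For a fixed input, let $d_I$ be the root mean square angle between the computed and ideal distributions at node $I$. The triangle inequality and Lemmas~\ref{lem:angle}(i) and~\ref{lem:prune} give $d_I\le e^{13/b^2}(d_{I'}+d_{I''})+\tau_0$. The tree has fewer than $2p$ nodes, so $d_{\mathrm{root}}\le3p\tau_0$.

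Finally, we run $\Pick$ with the approximate logarithms. When these are accurate as above, its result on a given list changes only if $\log(T_2/T_1)=\cO(2^{-B}\varsigma^{-2})$. This gap is standard exponential by Lemma~\ref{lem:poisson}. Together with Lemma~\ref{lem:angle}(ii), this shows that for each input the computed and ideal outputs differ with probability $\cO(p\tau_0)\le\tau/4$.

\emph{Step 3: a short seed.} We replace each of the $p$ tables by an independent hash function. At node $I$, reduce the label modulo $3$ and multiply it by a uniformly random $B\times|I|$ matrix over $\mathbb F_3$. Call the result the fingerprint of the label. Encode the fingerprint and the index $j$ injectively in a field with $2^{\Theta(B)}$ elements. Evaluate there a uniformly random polynomial of degree less than $2M^2(M+1)$, and use $B$ bits of the value for $U_{a,j}$.

To check (ii), we may assume $\|x-y\|\le1$. Together, the two runs present at most $2M^2$ labels to any table, and these labels are determined by the tables used earlier. Any two of them differ by less than $3$ in each coordinate, so distinct labels are distinct modulo $3$. Some pair of fingerprints thus collides with probability at most $2M^43^{-B}$. If there is no collision, all the values read are independent and uniform, by polynomial interpolation. By induction up the tree, the pair of outputs can be coupled with the pair from Step 2 except with probability $2pM^43^{-B}\le\tau/2$. Adding the errors of the three steps proves (ii).

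A node $I$ needs time and seed length $|I|\,\poly(M,B)$ when labels are stored as offsets from $\lfloor x\rfloor$. Since $\sum_I|I|\le p(h+1)$ and $M=e^{\cO(\sqrt{\log p})}$, claim (iii) follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mean}}

\begin{proof}
Let $\bar\xi$ be the sample mean, and output $\gamma\,\Round(\bar\xi/\gamma)$ with $\tau=\rho/2$. Two independent sample means satisfy $\E\|\bar\xi-\bar\xi'\|\le\sqrt{2p/n}$. By Theorem~\ref{thm:round}, the estimator is $\rho$-replicable if $n\ge128p/(\gamma\rho)^2$.

Take $\gamma=\eps/(2\lceil\sqrt p\,\rceil)$ for Euclidean error and $\gamma=\eps/2$ for $\ell_\infty$ error. The rounding error is then at most $\eps/2$. By Chebyshev's inequality, $\|\bar\xi-\E\xi\|>\eps/2$ has probability at most $4p/(n\eps^2)<1/10$.

Optimality follows from Theorem~\ref{thm:lower}(ii), since $\ell_\infty$ error $\eps$ implies Euclidean error $\eps\sqrt p$.
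\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $G=F+\lambda\|\cdot\|_1$ and $G_S=F_S+\lambda\|\cdot\|_1$. Recall that $\lambda\sqrt K/\mu=\gamma\sqrt K=\eps/8$ and $K\ge4k$.

\begin{lemma}\label{lem:population}
Under Assumption~\ref{as:pop}, $G$ has a minimizer $u$ with $\|u-\bar w\|\le\eps/16$. The set $J=\{j:|\nabla_jF(u)|>\lambda/2\}$ contains the support of $u$, and $|J|\le K$.
\end{lemma}

\begin{proof}
Sparsity of $\bar w$ gives $\|\bar w\|_1-\|w\|_1\le\sqrt k\|w-\bar w\|$ for all $w$. On the boundary of $\mathcal B$ we thus have $G(w)-G(\bar w)\ge\mu\eps^2/2-\lambda\sqrt k\,\eps>0$. By convexity, $G$ has a global minimizer $u\in\mathcal B$.

Optimality means that $-\nabla F(u)/\lambda$ is a subgradient of $\|\cdot\|_1$ at $u$. In particular, $|\nabla_jF(u)|=\lambda$ whenever $u_j\ne0$. Since $\nabla F(\bar w)=0$, we also get
\[
\mu\|u-\bar w\|^2\le\langle\nabla F(u),u-\bar w\rangle\le\lambda(\|\bar w\|_1-\|u\|_1)\le\lambda\sqrt k\|u-\bar w\| .
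\]
So $\|u-\bar w\|\le\lambda\sqrt k/\mu\le\eps/16$. By co-coercivity of the gradient of a smooth convex function,
\[
|J|\,\lambda^2/4\le\|\nabla F(u)\|^2\le L\langle\nabla F(u),u-\bar w\rangle\le L\lambda^2k/\mu .
\]
Hence $|J|\le4Lk/\mu\le K$.
\end{proof}

Let $z=\nabla F_S(u)-\nabla F(u)$. Let $\mathcal E$ be the event that $\|z\|_\infty\le\lambda/4$ and that the inequality of Assumption~\ref{as:rsc} holds at $w=u$.

\begin{lemma}\label{lem:fluct}
On $\mathcal E$, we have $\|\hat w_S-u\|\le s_0:=2\|z_J\|/\mu+\rho\gamma/64$, and $s_0<\eps/8$.
\end{lemma}

\begin{proof}
The second claim follows from $\|z_J\|\le\lambda\sqrt K/4$. For the first, put
\[
R(\Delta)=F_S(u+\Delta)-F_S(u)-\langle\nabla F_S(u),\Delta\rangle\ge0 .
\]
Then
\[
G_S(u+\Delta)-G_S(u)=R(\Delta)+\langle z,\Delta\rangle+\sum_j\big(\lambda|u_j+\Delta_j|-\lambda|u_j|+\nabla_jF(u)\Delta_j\big).
\]
Every term of the sum is nonnegative by the optimality of $u$. For $j\notin J$ it is at least $\lambda|\Delta_j|/2$, because $u_j=0$. On $\mathcal E$, therefore,
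\[
G_S(u+\Delta)-G_S(u)\ge R(\Delta)+\frac\lambda4\|\Delta_{J^c}\|_1-\|z_J\|\,\|\Delta\| .
\]
Suppose that $s:=\|\Delta\|\le\eps/8$. If $\|\Delta\|_1\le3\sqrt Ks$, then $R(\Delta)\ge\mu s^2/2$. Otherwise $\|\Delta_{J^c}\|_1\ge2\sqrt Ks$, and then $\frac\lambda4\|\Delta_{J^c}\|_1\ge\frac\mu2\cdot\frac\eps8\cdot s\ge\mu s^2/2$. In both cases,
\[
G_S(u+\Delta)-G_S(u)\ge\frac\mu2\,s\Big(s-\frac{2\|z_J\|}\mu\Big).
\]
For $s_0<s\le\eps/8$, the right side exceeds $\frac\mu2(\rho\gamma/64)^2=\eta$. But by convexity, $G_S\le G_S(u)+\eta$ on the whole segment from $u$ to $\hat w_S$. This segment therefore has length at most $s_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The point $u\in\mathcal B$ and the set $J$ do not depend on the sample. By Lemma~\ref{lem:bernstein} and a union bound, $\|z\|_\infty\le\lambda/4$ holds with probability at least $1-\delta_0$ once $n\ge C(1+\sigma^2/\lambda^2)\log(p/\delta_0)$. Since $\lambda^{-2}=64K/(\mu\eps)^2$, our sample size suffices. With Assumption~\ref{as:rsc}, this gives $\Prob(\mathcal E^c)\le2\delta_0$.

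For any $s$-sparse $w'$ and any $w$, we have $\|\HT_s(w)-w\|\le\|w'-w\|$. Hence
\begin{equation}\label{eq:ht}
\|\HT_s(w)-w'\|\le2\|w-w'\| .
\end{equation}
Let $v_S=\HT_K(\hat w_S)$. Since $u$ is $K$-sparse, Lemma~\ref{lem:fluct} and~\eqref{eq:ht} give $\|v_S-u\|\le2s_0\le\eps/4$ on $\mathcal E$.

\emph{Accuracy.} By Theorem~\ref{thm:round}(i), rounding moves $v_S$ by at most $\gamma\sqrt K=\eps/8$. On $\mathcal E$, the rounded vector is thus within $\eps/8+\eps/4+\eps/16<\eps/2$ of $\bar w$. Applying~\eqref{eq:ht} once more gives $\|A(S)-\bar w\|\le\eps$.

\emph{Replicability.} Assumption~\ref{as:noise} bounds the variance of each gradient coordinate by $2\sigma^2$. Since $J$ is deterministic, $\E\|z_J\|\le\sigma\sqrt{2K/n}$. Let $S'$ be an independent sample, with corresponding event $\mathcal E'$. Then
\[
\E\big[\|v_S-v_{S'}\|\,\mathbf 1_{\mathcal E\cap\mathcal E'}\big]\le4\,\E s_0\le\frac{8\sigma}\mu\sqrt{\frac{2K}n}+\frac{\rho\gamma}{16}.
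\]
The seed is independent of both samples, so Theorem~\ref{thm:round}(ii) applies conditionally on them. It gives
\[
\Prob\big(A(S)\ne A(S')\big)\le4\delta_0+\frac{32\sigma}{\mu\gamma}\sqrt{\frac{2K}n}+\frac\rho4+\frac\rho4\le\frac{3\rho}4+\frac{256\sqrt2\,\sigma K}{\mu\eps\sqrt n}.
\]
The last term is at most $\rho/4$ when $n\ge C\sigma^2K^2/(\mu\eps\rho)^2$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:linear} and Corollary~\ref{cor:logistic}}

\begin{proof}
For both losses, \eqref{eq:design} shows that $F$ is $L$-smooth with $L=C_0^2$. Both losses are nonnegative, so the minimizers of~\eqref{eq:lasso} satisfy $\|w\|_1\le F_S(0)/\lambda$. The ellipsoid method therefore finds $\hat w_S$ in polynomial time. It remains to verify the other assumptions.

For the square loss, $\nabla F(\bar w)=-\E[\zeta x]=0$ and $\nabla^2F\succeq c_0I$. The left side in Assumption~\ref{as:rsc} equals $\frac1{2n}\sum_i\langle\Delta,x_i\rangle^2$, and $\langle v,x\rangle^2\ge Y_v(x)$. Lemma~\ref{lem:curvature} with $w=0$ thus gives that assumption with $\mu=c_0/4$. For $w\in\mathcal B$, the gradient coordinate $x_j(\langle w-\bar w,x\rangle-\zeta)$ is a product of two sub-Gaussian variables. So Assumption~\ref{as:noise} holds with $\sigma=\cO(\nu+\eps)$.

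For the logistic loss, $|\nabla_j\ell|\le|x_j|$, so $\sigma=\cO(1)$. Fix $w\in\mathcal B$, so that $\|w\|\le W+1$. Let $0<\|\Delta\|\le1$ and $v=\Delta/\|\Delta\|$. If $Y_v(x)\ne0$, then $|\langle w+s\Delta,x\rangle|\le3t_0$ for all $s\in[0,1]$. On $[-3t_0,3t_0]$, the second derivative of $t\mapsto\log(1+e^{-t})$ is at least $e^{-3t_0}/4$. Hence
\[
\ell(w+\Delta;\xi)-\ell(w;\xi)-\langle\nabla\ell(w;\xi),\Delta\rangle\ge\frac{e^{-3t_0}}8\|\Delta\|^2\,Y_v(x).
\]
Set $\mu=c_0e^{-3t_0}/16$. Averaging over the sample and applying Lemma~\ref{lem:curvature} gives Assumption~\ref{as:rsc}. Taking expectations instead gives $\nabla^2F\succeq\mu I$ on $\mathcal B$.

In both cases $K=\cO(k)$ and $n_0(\delta)=\cO(k\log p+\log(1/\delta))$. The stated bounds follow from Theorem~\ref{thm:upper}, because $k\log p\le k\log(p/k)+k^2$ and $k\log(1/\rho)\le k^2/\rho^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

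\begin{proof}
We first show that $n\ge\nu^2k^2/(55\rho\eps)^2$, with $k=p$ in case (ii). Consider parameters $\bar w=(\theta,0)$ with $\theta$ in the ball $\Omega\subset\R^k$ of radius $4\eps$ about the origin. Keeping only the first $k$ coordinates of the output preserves accuracy and replicability.

In both models, the Kullback--Leibler divergence between the laws of the sample at $\theta$ and $\theta'$ is $n\|\theta-\theta'\|^2/(2\nu^2)$. By Pinsker's inequality, the probability of any event is a $\Lambda$-Lipschitz function of $\theta$, where $\Lambda=\sqrt n/(2\nu)$.

Fix the seed $r$. Let $f_z(\theta)=\Prob_\theta(A(S;r)=z)$ and $f_*(\theta)=\sup_zf_z(\theta)$. Call $\theta$ \emph{good} if some $z$ has $f_z(\theta)\ge5/6$ and $\|\theta-z\|\le\eps$. Let $\psi$ be zero on $[0,2/3]$, one on $[5/6,1]$, and linear in between. Let $\Pi$ be the projection onto the ball of radius $\eps$ about the origin. Define
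\[
V(\theta)=\sum_z\psi(f_z(\theta))\,\Pi(\theta-z).
\]
Only finitely many terms are nonzero somewhere on $\Omega$. Indeed, each such $z$ has $f_z>1/2$ on a ball of radius $1/(6\Lambda)$ centered in $\Omega$, and these balls are disjoint. So $V$ is Lipschitz on $\Omega$. At each point at most one term is nonzero, so $\|V\|\le\eps$.

The divergence of $\Pi$ equals $k$ inside the ball of radius $\eps$ and is nonnegative outside. The gradient of $\psi\circ f_z$ has norm at most $6\Lambda$, and it vanishes almost everywhere outside $\{2/3<f_z<5/6\}$. Therefore, almost everywhere,
\[
\operatorname{div}V(\theta)\ge k\,\mathbf 1\{\theta\text{ is good}\}-6\Lambda\eps\,\mathbf 1\{f_*(\theta)<5/6\}.
\]
The ratio of surface area to volume of $\Omega$ is $k/(4\eps)$. By the divergence theorem, the average of $\operatorname{div}V$ over $\Omega$ is at most $k/4$. Averaging also over the seed, with $\theta$ uniform in $\Omega$, we get
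\begin{equation}\label{eq:div}
k\,\Prob(\theta\text{ is good})-6\Lambda\eps\,\Prob(f_*<5/6)\le k/4 .
\end{equation}
Given $\theta$ and $r$, two runs agree with probability $\sum_zf_z^2\le f_*$. Replicability thus gives $\E(1-f_*)\le\rho$, and so $\Prob(f_*<5/6)\le6\rho\le0.3$. If $f_*\ge5/6$ but $\theta$ is not good, the algorithm errs with conditional probability at least $5/6$. By accuracy, this case has probability at most $0.12$. Hence $\Prob(\theta\text{ is good})\ge0.58$. Now~\eqref{eq:div} gives $0.33k\le18\rho\eps\sqrt n/\nu$, which proves the claimed bound and part (ii).

It remains to obtain the term $k\log(ep/k)$ in (i). If $p\le Ck$, it is implied by the bound just proved. Otherwise, the sparse Varshamov--Gilbert bound (see~\cite{rwy}) gives a set $\mathcal V$ of $k$-sparse unit vectors with pairwise distances at least $1/2$ and $\log|\mathcal V|\ge ck\log(p/k)$. An $(\eps,1/10)$-accurate algorithm identifies a parameter in $5\eps\mathcal V$ with probability at least $9/10$. The pairwise divergences are at most $50n\eps^2/\nu^2$. Fano's inequality gives $0.9\log|\mathcal V|\le50n\eps^2/\nu^2+\log2$. For large $C$ this is the required bound.
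\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}

\begin{proof}
Take the estimator of Corollary~\ref{cor:linear} with both its replicability and failure parameters equal to $10^{-3}$. Run it with one seed on $m=\lceil1000/\rho^2\rceil$ independent samples. Draw a shared threshold uniformly from $[0.6,0.8]$. Return the output whose empirical frequency exceeds the threshold, or zero if there is none.

Fix any data distribution and the seed of the base estimator. Its outputs lie on a countable grid. Let $f_z$ be their probabilities, and let $z_*$ be a most likely output. Every other $z$ has $f_z\le1/2$, so its frequency exceeds $0.6$ with probability at most $100f_z/m$, by Chebyshev's inequality. The frequencies of $z_*$ in two runs differ by at most $1/\sqrt{2m}$ in expectation, so the threshold separates them with probability at most $5/\sqrt{2m}$. The two runs therefore disagree with probability at most $200/m+5/\sqrt{2m}\le\rho$.

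Now suppose that the distribution belongs to the model. Then $f_{z_*}<0.9$ has probability at most $0.01$ over the seed. The event that $f_{z_*}\ge0.9$ and $z_*$ is inaccurate has probability at most $10^{-3}/0.9$. When $f_{z_*}\ge0.9$, the frequency of $z_*$ is at most $0.8$ with probability at most $25/m$. These three failure probabilities sum to less than $1/10$.
\end{proof}

\end{document}
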